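# Monotone Chaining for Stochastic Root Finding with Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Jiang, Lam and Fu showed that sample average approximation with adaptive importance sampling is asymptotically normal, with the variance of a sampler tuned to the unknown root. Their proof relies on a martingale bracketing theorem, whose own proof requires truncation at every scale and a Bernstein-type inequality. We give a short proof that needs none of these tools. We chain along decreasing upper brackets, so that every link is nonnegative and only its lower tail matters. That tail is sub-Gaussian under a second moment bound alone. The argument covers the scalar and multidimensional theorems, and it needs the Lindeberg condition only at the root.

## 1. Introduction

Stochastic root finding asks for the solution $\theta^*$ of $f(\theta)=c$ when $f$ is an expectation that must be estimated by simulation. If rare events dominate the expectation, importance sampling (IS) can reduce the error greatly, but the right sampler depends on $\theta^*$. He et al. (2021) resolve this by retuning the sampler to the current root estimate after each draw. Their main result is a central limit theorem (CLT) for the resulting sample average approximation (SAA), stated as Theorem 3 and, in several dimensions, as Theorem A.3. It shows that adaptation costs nothing asymptotically.

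The hard step is to control a dependent, unbounded and possibly discontinuous empirical process near $\theta^*$. He et al. import this control from Nishiyama (2000). They also inspect the partitions inside Nishiyama's proof to ensure that one cell surrounds the root, and they finish with a Banach-space theorem on estimating equations.

We prove the required control directly, in about a page. Approximate each summand from above by a decreasing sequence of brackets. The summand is then a common top bracket *minus* a series of nonnegative links, so a large value of the process requires the links to fall *below* their means. The inequality $e^{-y}\le 1-y+y^2/2$ for $y\ge0$ controls such shortfalls however heavy the upper tails are. The only substantial results we cite for the proof are the scalar martingale strong law and CLT.

Our hypotheses follow from those of He et al., with two conventions that their proof also uses. The sizes of the covers are nonincreasing in the radius. When the sampler is tuned by an estimated Jacobian, the true Jacobian is continuous at the root, and we show that the theorem is false without this. We do not revisit their separate results on stochastic approximation and quantiles.

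Section 2 discusses earlier work, and Section 3 describes the procedure and the difficulty. Section 4 states the maximal inequality and the CLT. Section 5 treats the multidimensional procedure, Section 6 gives the counterexample, and Section 7 concludes. The proofs are in the Appendix.

## 2. Related Work

The theorem proved here is due to He et al. (2021). Related limit theorems for adaptive IS concern stochastic approximation of risk measures (Bardou et al. 2009), integration (Delyon and Portier 2018), and SAA optimal values (Zhang and Li 2024).

The bracketing CLT under second moments is due to Ossiander (1987). Its standard proof uses adaptive truncation; see also Bass (1985) and Pollard (2002). Nishiyama (2000, 2007) carries this method to martingales, and Bibaut et al. (2021) give a bracketing inequality for importance-weighted data. Our Lemma 2 is a discrete-time, fixed-horizon form of Nishiyama's inequality, and we borrow his formulation through conditional second moments of oscillations. Our contribution is its proof.

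The closest construction is in van de Geer and Lederer (2013, Section 6). They make brackets monotone by running minima and maxima, and they sum the entropies as we do, but they then truncate the links and apply Bernstein's inequality. Our other ingredients are also known:

- chaining (Dudley 1967);
- the lower-tail bound for nonnegative variables (Maurer 2003);
- the exponential-moment bound for a finite maximum (Boucheron et al. 2013, Section 2.5).

We have not seen them combined to remove truncation from the bracketing theorem. Our consistency proof is the classical bracketing argument, which He et al. also use. The final linearization is standard (van der Vaart 1998, Section 5.3).

Nishiyama (2020, Corollary 8) proposes to avoid chaining altogether through the martingale inequality $E\max_j(\sum_i\xi_i^j)^2\le E\sum_i\max_j(\xi_i^j)^2$. This fails as stated: for independent random signs, the sums $\varepsilon_1+\varepsilon_2$ and $\varepsilon_1-\varepsilon_2$ give 4 on the left and 2 on the right. We neither use nor assess the later preprint Nishiyama (2026).

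## 3. Problem Setting and Motivation

Let $f(\theta)=E_{X\sim P}F(X,\theta)\in\mathbb R^d$ for $\theta\in\Theta\subset\mathbb R^d$, and let $\theta^*$ be an interior point with $f(\theta^*)=c$. We have samplers $P_\alpha$ with likelihood ratios $\ell(x,\alpha)$, so that $F(X,\theta)\ell(X,\alpha)$ has mean $f(\theta)$ under $P_\alpha$. A continuous map $I$ recommends the sampler $I(\theta)$ for estimating $f(\theta)$. Put $\alpha^*=I(\theta^*)$.

### 3.1. The Adaptive Procedure

Fix $\alpha_1$ and deterministic sets $A_1\subset A_2\subset\cdots$ whose union contains $\alpha^*$. Iteration $n$ has three steps.

1. Given the past, draw $X_n\sim P_{\alpha_n}$, and put $Y_n(\theta)=F(X_n,\theta)\ell(X_n,\alpha_n)$.
2. Find $\hat\theta_n\in\Theta$ with $f_n(\hat\theta_n)=c$, where $f_n=n^{-1}\sum_{i\le n}Y_i$.
3. Let $\alpha_{n+1}$ be a point of $A_{n+1}$ nearest to $I(\hat\theta_n)$.

As in He et al., the roots and nearest points are taken to exist and to be chosen measurably. Write $\mathcal F_i=\sigma(X_1,\dots,X_i)$ and $E_i=E[\,\cdot\mid\mathcal F_i]$. For each $\theta$, the variables $Z_i(\theta)=Y_i(\theta)-f(\theta)$ are martingale differences. Put
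$$S_n(\theta)=n^{-1/2}\sum_{i\le n}Z_i(\theta).$$

### 3.2. Challenges in Proving Asymptotic Normality

The definition of $\hat\theta_n$ gives the identity
$$\sqrt n\,\bigl(f(\hat\theta_n)-c\bigr)=-S_n(\hat\theta_n).\tag{1}$$
The left side can be linearized, and the martingale CLT applies to $S_n(\theta^*)$. The difficulty is to prove
$$S_n(\hat\theta_n)-S_n(\theta^*)\to0\quad\text{in probability}.\tag{2}$$

Since $\hat\theta_n$ depends on the whole sample, we need a bound that is uniform in $\theta$. Ordinary chaining asks for sub-Gaussian links, which second moments do not provide. The usual remedy assigns a truncation level to each scale, splits each summand at the first scale where its bracket is too wide, and balances the discarded parts against the error term in Bernstein's inequality. With links of one sign, all of this can be omitted.

## 4. Monotone Chaining

### 4.1. Main Inequalities

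Fix $n$ and any filtration $(\mathcal F_i)$. For an integrable adapted sequence $W=(W_i)_{i\le n}$, write
$$M(W)=\sum_{i\le n}(W_i-E_{i-1}W_i).$$

**Lemma 1 (Lower tails).** *Let $\mathcal W$ consist of at most $N$ nonnegative adapted sequences. Suppose each satisfies $\sum_iE_{i-1}W_i^2\le v^2$ a.s., where $v>0$ is a constant. Then*
$$E\max_{W\in\mathcal W}\bigl(-M(W)\bigr)\le v\sqrt{2\log N}.$$

Applying this once at each scale gives the uniform bound. Here $E^*$ denotes outer expectation, the infimum of the expectations of measurable majorants.

**Lemma 2 (Bracketing inequality).** *Let $(\xi_i(t))_{i\le n}$, $t\in T$, be real martingale difference sequences, with $\xi_i(t_0)\equiv0$ for some $t_0\in T$. For $k\ge0$, let $\mathcal B_k$ be a cover of $T$ by at most $N_k<\infty$ nonempty subsets, with $\mathcal B_0=\{T\}$. Suppose each member $B$ of each cover carries an adapted sequence $D_i(B)$ with*
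$$|\xi_i(s)-\xi_i(t)|\le D_i(B)\qquad(s,t\in B).$$
*Fix $\sigma>0$, put $\sigma_k=2^{-k}\sigma$, and let*
$$G=\Bigl\{\sum_{i\le n}E_{i-1}D_i(B)^2\le\sigma_k^2\ \text{ for all }k\ge0,\ B\in\mathcal B_k\Bigr\}.$$
*Then*
$$E^*\Bigl[\mathbf 1_G\sup_{t\in T}\Bigl|\sum_{i\le n}\xi_i(t)\Bigr|\Bigr]\le23\sum_{k\ge1}\sigma_k\sqrt{\log N_k}.$$

The covers need not be disjoint or nested, and $T$ need not be countable.

### 4.2. Theoretical Results

We number the assumptions as He et al. do. The first three give consistency.

**Assumption 1.** For each $\theta\in\Theta$, $\sum_i i^{-2}E_{i-1}|Y_i(\theta)|^2<\infty$ a.s.

This follows from their $O(i^{1-\epsilon})$ bound on second moments, whether that bound is read conditionally or in expectation.

For a real function $g(x,\alpha)$, write $\bar g_n=n^{-1}\sum_{i\le n}g(X_i,\alpha_i)$. Call a class of such functions *bracketed* if, for every $\epsilon>0$, there are finitely many pairs $(l,u)$ such that:

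- each $g$ in the class satisfies $l\le g\le u$ for some pair;
- for each pair, $\bar l_n$ and $\bar u_n$ converge a.s. to finite limits at most $\epsilon$ apart.

**Assumption 2.** The coordinates of $F(x,\theta)\ell(x,\alpha)$, $\theta\in\Theta$, form a bracketed class.

**Assumption 3.** The function $f$ is differentiable at $\theta^*$ with invertible Jacobian $J$, and $\inf_{|\theta-\theta^*|\ge\epsilon}|f(\theta)-c|>0$ for every $\epsilon>0$.

**Lemma 3 (Consistency).** *Under Assumptions 1–3, $\sup_\Theta|f_n-f|\to0$ and $\hat\theta_n\to\theta^*$ a.s., for any rule that chooses $\alpha_{n+1}$ from the past.*

The next assumption supplies the covers for Lemma 2.

**Assumption 4.** For each coordinate of $Z_i$, again written $Z_i$, some neighborhood of $\theta^*$ has finite covers $\mathcal C_k$, $k\ge1$, of sizes $N_k$. Their members carry adapted bounds $D_i(B)\ge\sup_{s,t\in B}|Z_i(s)-Z_i(t)|$, and:

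(a) $\sum_k2^{-k}\sqrt{\log N_k}<\infty$;

(b) $K_n:=\sup_k\max_{B\in\mathcal C_k}2^k\bigl(n^{-1}\sum_{i\le n}E_{i-1}D_i(B)^2\bigr)^{1/2}=O_p(1)$;

(c) each $\mathcal C_k$ has a member that is a neighborhood of $\theta^*$.

He et al. assume covers $\Pi(\epsilon)$ by $N_\Pi(\epsilon)$ open $\epsilon$-balls for $\rho(s,t)=\|F(\cdot,s)-F(\cdot,t)\|_{L^2(P)}$. They require $\int_0\sqrt{\log N_\Pi(\epsilon)}\,d\epsilon<\infty$, the analogue of (b) over all rational radii, and $\rho(\theta,\theta^*)\to0$ as $\theta\to\theta^*$. Here $N_\Pi$ is understood to be nonincreasing. This is part of Nishiyama's definition, which they apply to these covers, and without it the integral would say nothing about rational radii.

To obtain Assumption 4, take $\mathcal C_k=\Pi(2^{-k}\Delta)$ for a small rational $\Delta>0$. Then (a) follows by comparison with the integral, and (b) is immediate. Condition (c) holds because a ball containing $\theta^*$ is $\rho$-open and $\rho(\theta,\theta^*)\to0$.

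**Assumption 5.** The covariance matrix $\Sigma(\alpha)=\operatorname{Var}_{X\sim P_\alpha}(F(X,\theta^*)\ell(X,\alpha))$ is finite and continuous at $\alpha^*$. For each coordinate and every $\epsilon>0$,
$$\frac1n\sum_{i\le n}E_{i-1}\bigl[Z_i(\theta^*)^2\,\mathbf 1\{|Z_i(\theta^*)|>\epsilon\sqrt n\}\bigr]\to0\quad\text{in probability}.$$

He et al. assume the continuity in the statement of their theorem. They impose the Lindeberg condition on an envelope over a whole neighborhood of $\theta^*$, which implies ours.

**Theorem 1 (Asymptotic normality).** *Under Assumptions 1–5, the procedure of Section 3.1 satisfies $\hat\theta_n\to\theta^*$ a.s. and*
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,V),\qquad V=J^{-1}\Sigma(\alpha^*)J^{-\top}.$$

For $d=1$ we have $V=\Sigma(\alpha^*)/f'(\theta^*)^2$, which gives Theorem 3 of He et al. We use the convention $J_{ab}=\partial f_a/\partial\theta_b$. Their matrix formula is the same under the transposed convention.

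## 5. Multidimensional Setting

Theorem 1 already allows any $d$. In several dimensions, however, the best sampler also depends on the Jacobian. He et al. therefore take a continuous map $I$ of two arguments, use $I(\hat\theta_n,Df_n(\hat\theta_n))$ in step 3, and set $\alpha^*=I(\theta^*,J)$. This calls for one more assumption.

**Assumption 6.** On an open ball $\Theta_1\subset\Theta$ around $\theta^*$, the function $F(x,\cdot)$ is differentiable, and the entries of $\ell(x,\alpha)D_\theta F(x,\theta)$, $\theta\in\Theta_1$, form a bracketed class. Moreover, $Df$ is continuous at $\theta^*$.

The first part is their Assumption A.E.1. The second is how we read their requirement of a "continuously invertible" Jacobian. Their proof uses it to deduce $Df_n(\hat\theta_n)\to J$.

**Theorem 2 (Asymptotic normality with an estimated Jacobian).** *Under Assumptions 1–6, the conclusions of Theorem 1 hold for the modified procedure. If a real function $g$ is differentiable at $\theta^*$, then also*
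$$\sqrt n\bigl(g(\hat\theta_n)-g(\theta^*)\bigr)\Rightarrow\mathcal N\bigl(0,\nabla g(\theta^*)^\top V\nabla g(\theta^*)\bigr).$$

This gives Theorem A.3 of He et al.

## 6. Example

We show that continuity of $Df$ cannot be dropped from Theorem 2. The example plays no role in the proofs.

Katznelson and Stromberg (1974) show that, for disjoint countable sets $A,B\subset\mathbb R$, there is an everywhere differentiable $h$ with $0<h'\le1$, $h'=1$ on $A$, and $h'<1$ on $B$. Take $p=1/\sqrt2$, $A=\mathbb Q$ and $B=p+\mathbb Q$, and normalize $h(p)=0$. Let $P_\alpha$ be Bernoulli$(\alpha)$, $P=P_p$, $\alpha_1=p$ and $A_n=[1/2,p]$. On $\Theta=[0,1]\times[-1,1]$ put
$$F(x,\theta)=(\theta_1-x,\ \theta_2+h(\theta_1)),\qquad c=0.$$
Then $\theta^*=(p,0)$. Let $I$ be a continuous $[1/2,p]$-valued function of the $(2,1)$ entry of the Jacobian, equal to $p$ at $1$ and to $1/2$ at $h'(p)$. Thus $\alpha^*=1/2$.

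If $\alpha_1=\dots=\alpha_n=p$, all weights equal 1 and $\hat\theta_{n,1}$ is the sample mean. This is rational, so $h'(\hat\theta_{n,1})=1$ and $\alpha_{n+1}=p$. The sampler therefore never changes, and $\hat\theta_{n,1}$ has asymptotic variance $p(1-p)$. This differs from $V_{11}=4p^2(1-p)^2$.

All the other hypotheses hold, in our form and in that of He et al. Indeed, $F$ is bounded and Lipschitz in $\theta$, $f$ is injective on the compact set $\Theta$, $\det J=1$, and $Z_i(\theta)=(p-X_i,0)$ does not depend on $\theta$.

## 7. Conclusion

The CLT for SAA with adaptive IS follows from the scalar martingale limit theorems and one telescoping sum. Decreasing upper brackets make the terms of that sum nonnegative, so second moments control the only tail that matters. Lemma 2 uses no feature of importance sampling and applies to other martingale estimating equations as well.

## Appendix. Proofs

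We use two standard facts about real martingale differences.

**Strong law** (Hall and Heyde 1980, Theorem 2.18). If $\sum_i i^{-2}E_{i-1}\eta_i^2<\infty$ a.s., then $n^{-1}\sum_{i\le n}\eta_i\to0$ a.s.

**CLT** (Hall and Heyde 1980, Corollary 3.1). Suppose that, in probability, $\sum_{i\le n}E_{i-1}\eta_{n,i}^2$ tends to a constant $s^2$ and $\sum_{i\le n}E_{i-1}[\eta_{n,i}^2\mathbf 1\{|\eta_{n,i}|>\epsilon\}]\to0$ for every $\epsilon>0$. Then $\sum_{i\le n}\eta_{n,i}\Rightarrow\mathcal N(0,s^2)$. The square integrability assumed in the reference is arranged by stopping each row just before its accumulated conditional variance exceeds $s^2+1$.

### A.1. Proof of Lemma 1

Let $\lambda>0$. The inequalities $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $1+z\le e^z$ give
$$E_{i-1}e^{-\lambda W_i}\le\exp\bigl(-\lambda E_{i-1}W_i+\tfrac12\lambda^2E_{i-1}W_i^2\bigr).$$
Successive conditioning yields $E\exp\bigl(-\lambda M(W)-\frac12\lambda^2\sum_iE_{i-1}W_i^2\bigr)\le1$, and hence $Ee^{-\lambda M(W)}\le e^{\lambda^2v^2/2}$. By Jensen's inequality,
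$$\lambda\,E\max_W\bigl(-M(W)\bigr)\le\log\sum_WEe^{-\lambda M(W)}\le\log N+\tfrac12\lambda^2v^2.$$
Divide by $\lambda$ and take the infimum over $\lambda>0$. ∎

### A.2. Proof of Lemma 2

*Stopping.* Multiply every $\xi_i(t)$ and $D_i(B)$ by the indicator of
$$\Bigl\{\sum_{j\le i}E_{j-1}D_j(B')^2\le\sigma_k^2\ \text{ for all }k\ge0,\ B'\in\mathcal B_k\Bigr\}.$$
This event lies in $\mathcal F_{i-1}$, decreases with $i$, and contains $G$. So the new $\xi_i(t)$ are martingale differences that agree with the old ones on $G$, and the new $D_i(B)$ satisfy the inequalities defining $G$ a.s. We may therefore assume $P(G)=1$. Since $|\xi_i(t)|\le D_i(T)$, all variables below are then square integrable.

*Decreasing brackets.* Fix a point $t_B$ in each $B$. For each $t$ and $k$, fix $B_k(t)\in\mathcal B_k$ containing $t$. Define
$$U_i^k(t)=\min_{0\le j\le k}\bigl\{\xi_i(t_{B_j(t)})+D_i(B_j(t))\bigr\}.$$
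The $j$th term lies between $\xi_i(t)$ and $\xi_i(t)+2D_i(B_j(t))$. Hence
$$\xi_i(t)\le U_i^{k+1}(t)\le U_i^k(t)\le\xi_i(t)+2D_i(B_k(t)).\tag{A.1}$$
The links $W^k(t)=U^{k-1}(t)-U^k(t)$, $k\ge1$, therefore satisfy
$$0\le W_i^k(t)\le2D_i(B_{k-1}(t)).\tag{A.2}$$
The sequence $U^0$ does not depend on $t$. The sequences $U^k(t)$ and $W^k(t)$ depend on $t$ only through $B_1(t),\dots,B_k(t)$, so there are at most $N_1\cdots N_k$ of each.

*Telescoping.* Fix $m$. By (A.1), the identity $E_{i-1}\xi_i(t)=0$ and Cauchy–Schwarz,
$$\sum_iE_{i-1}U_i^m(t)\le2\sqrt n\,\sigma_m\quad\text{a.s.}$$
Only finitely many sequences $U^k(t)$ with $k\le m$ occur. So, outside a single null set and for all $t$,
$$\sum_i\xi_i(t)\le\sum_iU_i^m(t)\le M(U^0)+\sum_{k=1}^m\bigl(-M(W^k(t))\bigr)+2\sqrt n\,\sigma_m.$$
The term $M(U^0)$ has mean zero. By (A.2), Lemma 1 applies to the $k$th links with $v=2\sigma_{k-1}$. Thus
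$$E^*\sup_t\sum_i\xi_i(t)\le\sum_{k=1}^m2\sigma_{k-1}\sqrt{2\log(N_1\cdots N_k)}+2\sqrt n\,\sigma_m.$$

Let $m\to\infty$ with $n$ fixed. Since $\sqrt{\log(N_1\cdots N_k)}\le\sum_{j=1}^k\sqrt{\log N_j}$ and $\sum_{k\ge j}\sigma_{k-1}=4\sigma_j$, we obtain
$$E^*\sup_t\sum_i\xi_i(t)\le8\sqrt2\sum_{j\ge1}\sigma_j\sqrt{\log N_j}.$$
The same bound holds for $-\xi$. Both suprema are nonnegative, as $t=t_0$ shows, so their sum dominates $\sup_t|\sum_i\xi_i(t)|$. Finally, $16\sqrt2<23$. ∎

### A.3. Proof of Lemma 3

Work with one coordinate. Assumption 1 and the strong law give $f_n(\theta)\to f(\theta)$ a.s. for each fixed $\theta$.

Fix $\epsilon>0$ and a pair $(l,u)$ from Assumption 2. Let $B$ be the set of parameters that it brackets, which we may take to be nonempty, and pick $\theta_B\in B$. For $\theta\in B$ we have $|f_n(\theta)-f_n(\theta_B)|\le\bar u_n-\bar l_n$. Passing to the limit gives the nonrandom inequality $|f(\theta)-f(\theta_B)|\le\epsilon$. Hence
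$$\sup_B|f_n-f|\le\bar u_n-\bar l_n+|f_n(\theta_B)-f(\theta_B)|+\epsilon,$$
and the right side has upper limit at most $2\epsilon$ a.s.

Finitely many such sets cover $\Theta$ and $\epsilon$ is arbitrary, so $\sup_\Theta|f_n-f|\to0$ a.s. Then $f(\hat\theta_n)-c=(f-f_n)(\hat\theta_n)\to0$, and Assumption 3 gives $\hat\theta_n\to\theta^*$ a.s. ∎

### A.4. Proof of Theorem 1

*Step 1: The sampler converges.* For large $n$ we have $\alpha^*\in A_{n+1}$. The nearest-point property and Lemma 3 then give $|\alpha_{n+1}-\alpha^*|\le2|I(\hat\theta_n)-\alpha^*|\to0$ a.s.

*Step 2: The CLT at the root.* Fix $v\in\mathbb R^d$ with $\|v\|_1\le1$, and put $\eta_{n,i}=v^\top Z_i(\theta^*)/\sqrt n$. The conditional variances are finite by Assumption 1. By Step 1 and Assumption 5,
$$\sum_{i\le n}E_{i-1}\eta_{n,i}^2=\frac1n\sum_{i\le n}v^\top\Sigma(\alpha_i)v\to v^\top\Sigma(\alpha^*)v\quad\text{a.s.}$$
Since $|v^\top z|\le\max_a|z_a|$, the Lindeberg sum of $\eta$ is at most the total of the $d$ coordinate sums in Assumption 5. The martingale CLT and the Cramér–Wold device give $S_n(\theta^*)\Rightarrow\mathcal N(0,\Sigma(\alpha^*))$.

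*Step 3: Proof of (2).* Fix a coordinate, numbers $x,K>0$ and an integer $r\ge1$. Let $T\in\mathcal C_r$ be a neighborhood of $\theta^*$. Apply Lemma 2 on $T$ with
$$\xi_i(t)=\frac{Z_i(t)-Z_i(\theta^*)}{\sqrt n},\qquad t_0=\theta^*,\qquad\sigma=K2^{-r}.$$
The set $T$ carries the bound $D_i(T)/\sqrt n$. For $k\ge1$, let $\mathcal B_k$ consist of the nonempty sets $B\cap T$ with $B\in\mathcal C_{r+k}$, carrying the bounds $D_i(B)/\sqrt n$. Then $G\supset\{K_n\le K\}$, so Markov's inequality gives
$$P\bigl(|S_n(\hat\theta_n)-S_n(\theta^*)|>x\bigr)\le P(\hat\theta_n\notin\operatorname{int}T)+P(K_n>K)+\frac{23K}{x}\sum_{k>r}2^{-k}\sqrt{\log N_k}.$$
Take the upper limit as $n\to\infty$, then let $r\to\infty$, and finally let $K\to\infty$. The three terms vanish by Lemma 3, Assumption 4(b) and Assumption 4(a), respectively.

*Step 4: Linearization.* By differentiability, $f(\theta)-c=(J+R(\theta))(\theta-\theta^*)$ for matrices with $R(\theta)\to R(\theta^*)=0$ as $\theta\to\theta^*$. Almost surely $J+R(\hat\theta_n)$ tends to $J$ and is invertible for large $n$. For such $n$, identity (1) reads
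$$\sqrt n(\hat\theta_n-\theta^*)=-\bigl(J+R(\hat\theta_n)\bigr)^{-1}S_n(\hat\theta_n).$$
Steps 2 and 3 and Slutsky's theorem complete the proof. ∎

### A.5. Proof of Theorem 2

The update rule entered the preceding proof only in Step 1. It therefore suffices to show that $Df_n(\hat\theta_n)\to J$ a.s.

Let $e_n(\theta)$ be an entry of $Df_n(\theta)$, and fix $\epsilon>0$. Each $\theta\in\Theta_1$ satisfies $e_n(\theta)-e_m(\theta)\le\bar u_n-\bar l_m$ for one of the finitely many pairs in Assumption 6. By symmetry in $m$ and $n$,
$$\limsup_{m,n\to\infty}\ \sup_{\Theta_1}|e_n-e_m|\le\epsilon\quad\text{a.s.}$$
So $Df_n$ converges uniformly on $\Theta_1$ a.s., while $f_n\to f$ uniformly by Lemma 3.

If functions on an interval converge and their derivatives converge uniformly, the limit of the derivatives is the derivative of the limit (Rudin 1976, Theorem 7.17). Applied along coordinate segments, this identifies the limit of $Df_n$ as $Df$. Hence, a.s. for large $n$,
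$$|Df_n(\hat\theta_n)-J|\le\sup_{\Theta_1}|Df_n-Df|+|Df(\hat\theta_n)-J|\to0.$$
The assertion about $g$ follows by the delta method. ∎

## References

Bardou O, Frikha N, Pagès G (2009) Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl.* 15:173–210.

Bass RF (1985) Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete* 70:591–608.

Bibaut A, Chambaz A, Dimakopoulou M, Kallus N, van der Laan M (2021) Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities*. Oxford University Press.

Delyon B, Portier F (2018) Asymptotic optimality of adaptive importance sampling. arXiv:1806.00989.

Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1:290–330.

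Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application*. Academic Press.

He S, Jiang G, Lam H, Fu MC (2021) Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631.

Katznelson Y, Stromberg K (1974) Everywhere differentiable, nowhere monotone, functions. *Amer. Math. Monthly* 81:349–354.

Maurer A (2003) A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4(1), Article 15.

Nishiyama Y (2000) Weak convergence of some classes of martingales with jumps. *Ann. Probab.* 28:685–712.

Nishiyama Y (2007) On the paper "Weak convergence of some classes of martingales with jumps." *Ann. Probab.* 35:1194–1200.

Nishiyama Y (2020) From a stochastic maximal inequality to infinite-dimensional martingales. arXiv:2004.13333, version dated April 29, 2020.

Nishiyama Y (2026) From $L$-domination maximal inequalities to infinite-dimensional martingales, towards high-dimensional statistics. arXiv:2603.29739.

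Ossiander M (1987) A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15:897–919.

Pollard D (2002) Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Probab. Statist.* 38:1039–1052.

Rudin W (1976) *Principles of Mathematical Analysis*, 3rd ed. McGraw-Hill.

van de Geer S, Lederer J (2013) The Bernstein–Orlicz norm and deviation inequalities. *Probab. Theory Related Fields* 157:225–250. Section numbers refer to arXiv:1111.2450.

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Zhang W, Li Y (2024) Uniform exponential convergence of SAA with AMIS and asymptotics of its optimal value. arXiv:2409.18818.
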